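\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,palatino,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\mD}{\mathcal D}
\newcommand{\RR}{\mathrm{RidgelessReLU}(\mD)}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\PLD}{\mathrm{PL}(\mD)}
\newcommand{\TV}[1]{\|#1\|_{TV}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Ridgeless ReLU Interpolation in $1D$ via Rolle's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hanin determined which functions are computed by the one layer ReLU networks that fit a univariate dataset with weights of least $\ell_2$ norm, when biases and a linear unit are free. They are convex or concave along stretches where the discrete curvature of the data has a fixed sign, and affine elsewhere. We give a short proof of this theorem. By Rolle's theorem, the slope of any interpolant passes through the successive secant slopes of the data. The norm is least exactly when the slope does so without detours, and both directions of the theorem can be read off from this. The proof needs neither local modifications of a minimizer nor a dual certificate.
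\end{abstract}

\maketitle

\section{Introduction}

A wide neural network can fit a finite dataset in many ways, so its predictions on new inputs depend on the rule that selects among the fits. Weight decay is a common such rule. It is stated in terms of parameters, and its effect on the network function is known exactly in few cases.

One of them is that of one layer ReLU networks with scalar input and output. Here weight decay amounts to penalizing the total variation of the derivative \cite{NTS15,SESS19}, and Hanin \cite{Han21} gave a geometric description of all optimal interpolants. The equivalent variational problem was solved earlier, by convex duality, by Debarre, Denoyelle, Unser and Fageot \cite{DDUF22}. This article gives a simpler proof of the description. It rests on two observations:

\begin{enumerate}
\item If the line is cut at the mean value points of an interpolant, rather than at the datapoints, then the slope at each cut is known in advance. The interpolant is optimal exactly when its slope is monotone between consecutive cuts and constant beyond the outermost ones (Proposition \ref{P:monotone}).
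\item The slope at a cut is the average slope between the two neighboring datapoints. If it is also the largest or the smallest slope between them, then the interpolant is affine there. This accounts for all the intervals between datapoints on which the interpolant is forced to be straight.
\end{enumerate}

\subsection{Setup and Informal Statement of Results}

We keep the notation of \cite{Han21}. Fix $m\ge 2$ and a dataset
\[
\mD=\{(x_i,y_i),\ i=1,\ldots,m\}\subset\R^2,\qquad x_1<\cdots<x_m .
\]
A network of width $n\ge0$ and its cost are
\[
z(x;\theta)=ax+b+\sum_{j=1}^n W_j^{(2)}\big[W_j^{(1)}x+b_j^{(1)}\big]_+,
\qquad
C(\theta)=\frac12\sum_{j=1}^n\Big(\big|W_j^{(1)}\big|^2+\big|W_j^{(2)}\big|^2\Big),
\]
where $[t]_+=\max\{0,t\}$. Minimize $C(\theta)$ over all networks, of all widths, with $z(x_i;\theta)=y_i$ for every $i$. The set of functions computed by the minimizers is denoted $\RR$. It will be described through the secant slopes and secant lines
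\[
s_i=\frac{y_{i+1}-y_i}{x_{i+1}-x_i},\qquad \ell_i(x)=y_i+s_i(x-x_i),\qquad 1\le i\le m-1,
\]
and the discrete curvatures
\[
\epsilon_i=\sgn(s_i-s_{i-1})\quad\text{for }2\le i\le m-1,\qquad \epsilon_1=\epsilon_m=0 .
\]

\begin{theorem}[Informal Statement of Theorem \ref{T:main}]
A piecewise linear interpolant lies in $\RR$ exactly when it bends upward only along stretches of consecutive datapoints with $\epsilon_i=1$, and downward only along stretches with $\epsilon_i=-1$. A stretch may be a single datapoint.
\end{theorem}

\subsection{Statement of Results and Relation to Prior Work}

Let $\PL$ be the set of continuous functions $\R\to\R$ with finitely many affine pieces, and let $\PLD$ consist of those that fit $\mD$. The connect-the-dots interpolant $f_\mD\in\PLD$ equals $\ell_i$ on $[x_i,x_{i+1}]$ and is continued by $\ell_1$ to the left of the data and by $\ell_{m-1}$ to the right. Call $\{i,\ldots,k\}$, where $2\le i\le k\le m-1$, a \emph{run} if
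\[
\epsilon_{i-1}\ne\epsilon_i=\cdots=\epsilon_k\ne\epsilon_{k+1}\qquad\text{and}\qquad \epsilon_i\neq0 .
\]
The run is positive or negative according to the sign of $\epsilon_i$.

\begin{theorem}[Theorem 1.2 in \cite{Han21}]\label{T:main}
A function $f$ lies in $\RR$ if and only if $f\in\PLD$ and the following hold.
\begin{enumerate}
\item $f=f_\mD$ on
\begin{itemize}
\item[(1a)] $(-\infty,x_2)$ and $(x_{m-1},\infty)$;
\item[(1b)] $(x_{i-1},x_{i+1})$, whenever $2\le i\le m-1$ and $\epsilon_i=0$;
\item[(1c)] $(x_i,x_{i+1})$, whenever $\epsilon_i\epsilon_{i+1}=-1$.
\end{itemize}
\item For every run $\{i,\ldots,k\}$, on the interval $(x_i,x_k)$,
\begin{align*}
f\text{ is convex and }\ \max\{\ell_{i-1},\ell_k\}\le f\le f_\mD&\qquad\text{if the run is positive,}\\
f\text{ is concave and }\ \min\{\ell_{i-1},\ell_k\}\ge f\ge f_\mD&\qquad\text{if the run is negative.}
\end{align*}
\end{enumerate}
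\end{theorem}

In \cite{Han21}, property (2) is printed with the range $3\le i\le k\le m-2$. Runs with $i=2$ or $k=m-1$ must be included, as they are in the algorithm that follows the statement there. Otherwise, for the data $(i,i^2)$ with $1\le i\le4$, nothing would constrain $f$ on $(x_2,x_3)$.

We prove Theorem \ref{T:main} in \S\ref{S:pf}. For $f\in\PL$, write $\TV{Df}$ for the sum of the absolute changes of slope at the kinks of $f$. Networks enter only through the next fact, which is known and whose proof we recall.

\begin{lemma}[cf.\ \cite{NTS15,SESS19}]\label{L:prior}
$\RR$ is the set of minimizers of $\TV{Df}$ over $f\in\PLD$.
\end{lemma}

\begin{proof}
The $j$th neuron has at most one kink, of size $|W_j^{(1)}W_j^{(2)}|$. Hence every network satisfies $z\in\PL$ and $\TV{Dz}\le\sum_j|W_j^{(1)}W_j^{(2)}|\le C(\theta)$. Conversely, if $f\in\PL$ has slope changes $c_j$ at its kinks $\xi_j$, then for suitable $a,b$,
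\[
f(x)=ax+b+\sum_j \sgn(c_j)\,|c_j|^{1/2}\,\big[|c_j|^{1/2}(x-\xi_j)\big]_+ .
\]
This network has cost $\sum_j|c_j|$. So $\TV{Df}$ is the least cost of a network computing $f$.
\end{proof}

Starting from this lemma, the proof in \cite{Han21} tracks the unknown incoming and outgoing slopes of a minimizer at each datapoint. Six propositions constrain these slopes, each by building cheaper competitors in several cases. An induction along the data combines them, and the converse takes a separate computation.

The proof in \cite{DDUF22} is the simplest earlier one known to us. It uses a dual certificate, namely the piecewise linear function $\eta$ with $\eta(x_i)=\epsilon_i$, together with optimality conditions in a space of measures. For $f\in\PL$ the functional analysis can be dropped. One must still introduce $\eta$, show that its pairing with $D^2f$ has the same value for every interpolant, and compare the signed support of $D^2f$ with the sets $\{\eta=\pm1\}$. Our proof has no such function and no identity to verify. Its only estimate is that the variation of a function on an interval is at least the distance between its end values. It also makes no use of the convexity of the penalty (see Remark \ref{R:ext}).

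Using the mean value theorem to show that $f_\mD$ is \emph{one} minimizer is an old idea. See Koenker, Ng and Portnoy \cite[Theorem 1]{KNP94} and Savarese, Evron, Soudry and Srebro \cite[Theorem 3.3]{SESS19}, as well as the related results in \cite{Pin88} and \cite[Proposition 7]{MvdG97}. The last lemma of \cite{Han21} is a variant. In \cite{SESS19} the interpolant is smoothed and a limit is taken, which yields the lower bound but not its cases of equality. For convex data, Park, Pelakh and Wojtowytsch \cite[Proposition 3.1]{PPW23} find the minimizers from the equality case of a similar bound, based on the first and last secant slopes. What we add is that the equality case, with one cut in every gap between datapoints, gives all of Theorem \ref{T:main} for arbitrary data.

The generalization bound of \cite{Han21} also follows at once.

\begin{corollary}[Corollary 1.4 in \cite{Han21}]
Suppose $y_i=f_*(x_i)$ with $f_*$ an $L$-Lipschitz function. Then every $f\in\RR$ is $L$-Lipschitz. If moreover $x_i=i/m$, then $|f-f_*|\le 2L/m$ on $[0,1]$.
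\end{corollary}

\begin{proof}
By Proposition \ref{P:monotone} below, every slope of $f$ lies in $[\min_i s_i,\max_i s_i]\subseteq[-L,L]$. Thus $f-f_*$ is $2L$-Lipschitz. If $x_i=i/m$, it has a zero within $1/m$ of each point of $[0,1]$.
\end{proof}

\section{Acknowledgements}

This article owes its main statement and notation to \cite{Han21}, the solution of the variational problem being due to \cite{DDUF22}. It borrows Lemma \ref{L:prior} from \cite{NTS15,SESS19} and the inequality \eqref{E:lower} from \cite{KNP94,SESS19}.

\section{Proof of Theorem \ref{T:main}}\label{S:pf}

Proposition \ref{P:monotone} shows that membership in $\RR$ is equivalent to a monotonicity condition on the slope. We then check that this condition implies properties (1) and (2), and finally that it follows from them.

At a kink of $f\in\PL$ we allow $Df$ to be given any value in the closed interval between the two one-sided slopes. Such a choice only splits a jump into two steps in the same direction. So, whatever values are chosen,
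\begin{itemize}
\item $\TV{Df}$ is the variation of the function $Df:\R\to\R$, that is, the supremum of $\sum_j|Df(\xi_{j+1})-Df(\xi_j)|$ over finite increasing sequences $(\xi_j)$;
\item $f$ is convex on an open interval if and only if $Df$ is non-decreasing there.
\end{itemize}

Fix $f\in\PLD$. For $1\le i\le m-1$, the function $f-\ell_i$ vanishes at $x_i$ and $x_{i+1}$. As in Rolle's theorem, it therefore has a local extremum at some $t_i\in(x_i,x_{i+1})$. Then $s_i$ lies between the one-sided slopes of $f$ at $t_i$, so we may take
\begin{equation}\label{E:rolle}
Df(t_i)=s_i .
\end{equation}
The points $t_i$ cut the line into $m$ closed intervals, the $i$th of which contains $x_i$:
\[
J_1=(-\infty,t_1],\qquad J_i=[t_{i-1},t_i]\quad\text{for }2\le i\le m-1,\qquad J_m=[t_{m-1},\infty).
\]

\begin{proposition}\label{P:monotone}
We have $f\in\RR$ if and only if, for $i=1,\ldots,m$,
\begin{equation}\label{E:M}\tag{M}
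Df\text{ is }
\begin{cases}
\text{non-decreasing on }J_i&\text{if }\epsilon_i=1,\\
\text{constant on }J_i&\text{if }\epsilon_i=0,\\
\text{non-increasing on }J_i&\text{if }\epsilon_i=-1.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
For $2\le i\le m-1$, the values of $Df$ at the ends of $J_i$ are $s_{i-1}$ and $s_i$. Its variation on $J_i$ is thus at least $|s_i-s_{i-1}|$, with equality exactly when it is monotone there, necessarily in the direction given by $\epsilon_i$. Its variation on $J_1$ or $J_m$ is at least $0$, with equality exactly when it is constant there. Adding these bounds gives
\begin{equation}\label{E:lower}
\TV{Df}\ \ge\ \sum_{i=2}^{m-1}|s_i-s_{i-1}|\ =\ \TV{Df_\mD},
\end{equation}
with equality if and only if \eqref{E:M} holds. Since $f\in\PLD$ was arbitrary and $f_\mD\in\PLD$, the right hand side is the minimum in Lemma \ref{L:prior}.
\end{proof}

It remains to compare \eqref{E:M} with (1) and (2). We treat only positive runs, since changing the signs of $f$ and of all $y_i$ exchanges the two kinds.

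\begin{proof}[Proof that \eqref{E:M} implies (1) and (2)]
Suppose $\epsilon_i\epsilon_{i+1}\ne1$, so that $\epsilon_i\ge0\ge\epsilon_{i+1}$ or $\epsilon_i\le0\le\epsilon_{i+1}$. By \eqref{E:M}, the value $Df(t_i)=s_i$ is then the maximum or the minimum of $Df$ on $J_i\cup J_{i+1}$. Hence $f-\ell_i$ is monotone on $[x_i,x_{i+1}]$. It vanishes at both ends, so
\begin{equation}\label{E:straight}
f=\ell_i\ \text{ on }[x_i,x_{i+1}]\qquad\text{whenever }1\le i\le m-1\text{ and }\epsilon_i\epsilon_{i+1}\ne1 .
\end{equation}
This gives (1b) and (1c). It also gives (1a), because $\epsilon_1=\epsilon_m=0$ and $Df$ is constant on $J_1$ and on $J_m$.

Now let $\{i,\ldots,k\}$ be a positive run. By \eqref{E:M}, $Df$ is non-decreasing on $J_i\cup\cdots\cup J_k$, so $f$ is convex on $(t_{i-1},t_k)\supset[x_i,x_k]$. By \eqref{E:straight}, the lines $\ell_{i-1}$ and $\ell_k$ are tangent to $f$ within this interval. A convex function lies above its tangents and below its chords, which is (2).
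\end{proof}

\begin{proof}[Proof that (1) and (2) imply \eqref{E:M}]
Fix $1\le j\le m$. If $\epsilon_j=0$, then by (1a) or (1b) $f$ is affine on an open interval containing $J_j$, as required. Otherwise $j$ belongs to a run $\{i,\ldots,k\}$, which we take to be positive. It suffices to show that $f$ is convex on $(x_{i-1},x_{k+1})\supset J_j$.

Each of $\epsilon_{i-1}$ and $\epsilon_{k+1}$ is $0$ or $-1$, so (1) gives $f=\ell_{i-1}$ on $[x_{i-1},x_i]$ and $f=\ell_k$ on $[x_k,x_{k+1}]$. If $i=k$ we are done, since $s_{i-1}<s_i$. If $i<k$, then by (2) $f$ is convex on $(x_i,x_k)$, and we need only check that its slope does not drop at $x_i$ or at $x_k$. A drop at $x_i$ would put $f$ below $\ell_{i-1}$ just to the right of $x_i$, and a drop at $x_k$ would put $f$ below $\ell_k$ just to the left of $x_k$. Property (2) excludes both.
\end{proof}

This completes the proof of Theorem \ref{T:main}.

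\begin{remark}\label{R:ext}
Let $\varphi:\R\to\R$ be strictly increasing. Then $\varphi\circ Df$ takes the value $\varphi(s_i)$ at $t_i$, and it is monotone or constant on $J_i$ exactly when $Df$ is. The proof of Proposition \ref{P:monotone} therefore shows that the variation of $\varphi\circ Df$ is at least $\sum_{i=2}^{m-1}|\varphi(s_i)-\varphi(s_{i-1})|$, which is its value for $f_\mD$, with equality if and only if \eqref{E:M} holds. So (1) and (2) also describe the minimizers over $\PLD$ of this penalty, which in general is not convex in $f$. For $\varphi=\arctan$, this says that $\RR$ consists of the interpolants in $\PLD$ whose graphs have the least total absolute turning angle.
\end{remark}

\end{document}
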